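\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}

\title{Sharp thresholds for the type of Hopf bifurcation in the\\
Rate Control Protocol (RCP) with heterogeneous delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An RCP router computes a common rate for its flows from the rate mismatch and,
optionally, from the queue size. For one link shared by two equally large
classes of flows, Abuthahir and Raina found that the first Hopf bifurcation is
super-critical without queue feedback, and can be sub-critical with it. We study
the same single-link fluid model for general distributions of round-trip times.
Call the ratio of the longest to the shortest round-trip time the spread.
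Without queue feedback, we prove that the bifurcation is super-critical for every
distribution of spread less than a constant $\Lambda_*$, and that no larger
constant has this property. The constant is given by an explicit minimisation in
two variables, and $2.5<\Lambda_*<2.55$. Symmetric distributions of any spread
are super-critical as well. With queue feedback, every distribution of spread at
most $2.55$ is sub-critical at utilisations of $90\%$ or more. Every symmetric
distribution is super-critical at utilisations up to $(\sqrt5-1)/2$, and this
bound is also best possible. Finally, we give a network of two links that is
sub-critical although it has no queue feedback and only one round-trip time.
\end{abstract}

\section{Introduction}
In explicit congestion control, routers tell sources how fast to send. The Rate
Control Protocol (RCP) does this with one rate per link, adjusted in response to
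spare capacity and to queue size. Kelly, Raina and Voice~\cite{krv} formulated a
proportionally fair version for small buffers, and their simulations raised the
question of whether the queue term should be kept.

One way to compare the two designs is to ask how each one fails. Feedback is
delayed, so a large gain destabilises the equilibrium, typically through a Hopf
bifurcation. If the bifurcation is super-critical, a small excess of gain gives a
small stable oscillation. If it is sub-critical, unstable cycles are present
before the linear stability limit is reached, and they shrink onto the
equilibrium at that limit.

For a single round-trip time the comparison is complete. Without queue feedback
the model is the delayed logistic equation, which is
super-critical~\cite{cmp,vr}. With queue feedback, Abuthahir, Raina and
Voice~\cite{arv} showed that the type changes at a utilisation of about $0.6621$.
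The work closest to ours is that of Abuthahir and Raina~\cite{ar}, on two
round-trip times with equal weights. They computed the Lyapunov coefficient and
read its sign from plots. The bifurcation was super-critical at every delay ratio
without queue feedback, and sub-critical at some parameter values with it. They
left networks with several bottlenecks open.

Rao and Preetish~\cite{rp} gave normal form expressions for the logistic equation
with two weighted delays, and evaluated a super-critical example. Hopf
bifurcations of other two-delay equations are studied in~\cite{bc,lrw}. For
general delay distributions there are conditions for linear
stability~\cite{bbm,kk,ber}, a sufficient condition for global stability of
RCP~\cite{var}, and general formulae for the Lyapunov
coefficient~\cite{hkw,stech,dgvw}. Our concern is the sign of that coefficient
over whole classes of distributions, since a designer does not choose the
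round-trip times.

We call $\tau_{\max}/\tau_{\min}$ the \emph{spread} of the round-trip times.
For the first loss of stability at a single link, we prove the following.
\begin{itemize}
\item Without queue feedback, every distribution of spread less than
$\Lambda_*\in(2.5,2.55)$ is super-critical, and $\Lambda_*$ is optimal
(Theorem~\ref{th:sharp}).
\item Without queue feedback, no bound on the spread is needed if the
distribution is symmetric, or if there are two classes and the one with the
longer delay has at least half of the flows. Both cases contain the model
of~\cite{ar}. In contrast, one long-delay flow among arbitrarily many others can
make the bifurcation sub-critical (Theorem~\ref{th:wide}).
\item With queue feedback, every distribution of spread at most $2.55$ is
sub-critical at utilisations of $0.9$ or more (Theorem~\ref{th:high}). All
symmetric distributions are super-critical exactly when the utilisation is at
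most $(\sqrt5-1)/2$ (Theorem~\ref{th:golden}).
\end{itemize}
Theorem~\ref{th:links} then shows that super-criticality without queue feedback
does not extend to all networks of two links, even when every flow has the same
round-trip time.

The main step is an extremal problem over distributions, whose solution we show
to have two atoms. It uses the classical decomposition of a centred law into
two-point laws, familiar from the Skorokhod embedding. A reduction to two delays
was used for linear stability by Bernard and Crauste~\cite{ber}.

Section~\ref{sec:models} describes the models. Section~\ref{sec:lsa} locates the
first loss of stability, and Section~\ref{sec:hopf} determines its type.
Section~\ref{sec:end} draws the conclusions for design. The normal form
calculation and some elementary estimates are in the appendices.

\section{Models}\label{sec:models}
In the fluid model of~\cite{krv}, link $j$ has capacity $C_j$ and advertises a
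rate $R_j$ that obeys
\begin{equation}\label{eq:net}
\dot R_j(t)=\frac{\kappa aR_j(t)}{C_j\overline T_j}
\Big(C_j-y_j(t)-b_jC_jp_j\big(y_j(t)\big)\Big),
\end{equation}
where
\[
y_j(t)=\sum_{r:\,j\in r}x_r(t-T_{rj}),\qquad
x_r(t)=\Big(\sum_{j\in r}R_j(t-T_{jr})^{-1}\Big)^{-1},\qquad
p_j(y)=\frac{y}{2(C_j-y)}.
\]
Flow $r$ has round-trip time $T_{rj}+T_{jr}$, the sum of its forward and return
delays at link $j$. As in~\cite{ar}, $\overline T_j$ is held constant at the mean
round-trip time of the flows on link $j$, and $\kappa>0$ is the bifurcation
parameter. The design without queue feedback has $b_j=0$, and uses a target
$\gamma C_j$ in place of $C_j$.

Except in Section~\ref{sec:links} there is one link. Its load is a constant
multiple of $\int R(t-\tau)\,d\nu(\tau)$, where $\nu$ is the distribution of the
round-trip times. We allow any probability measure $\nu$ with compact support in
$(0,\infty)$, and write $\tau_{\min},\tau_{\max}$ for the ends of the support.
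We call $\nu$ \emph{symmetric} if it is symmetric about its mean $\overline T$.
The model of~\cite{ar} is $\nu=\frac12(\delta_{\tau_1}+\delta_{\tau_2})$.

Let $R^*$ be the equilibrium rate. Put $u=R/R^*-1$ and
$v(t)=\int u(t-\tau)\,d\nu(\tau)$. With queue feedback, the equilibrium
utilisation $\rho\in(0,1)$ satisfies $b=2(1-\rho)^2/\rho$, and
\[
1-\frac yC-bp(y)=-\rho v-\frac{v}{1-\rho v/(1-\rho)}.
\]
Therefore
\begin{equation}\label{eq:model}
\dot u=-\eta(1+u)\big(v+\xi v^2+(1+\rho)\xi^2v^3+O(v^4)\big),\qquad
\eta=\frac{\kappa a(1+\rho)}{\overline T},\quad \xi=\frac{\rho}{1-\rho^2}.
\end{equation}
Without queue feedback the equation is $\dot u=-(\kappa a/\overline T)(1+u)v$,
whatever the target $\gamma$. This is~\eqref{eq:model} with $\rho=0$, so we let
the formal value $\rho=0$ stand for that design.

\section{Local Stability Analysis}\label{sec:lsa}
Both designs have the characteristic function
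$\Delta(\lambda)=\lambda+\eta\int e^{-\lambda\tau}d\nu$. A root with
$\re\lambda\ge0$ has $|\lambda|\le\eta$, so there is no such root when
$\eta\tau_{\max}<\pi/2$. Zero is never a root. Write
\[
c(\omega)=\int\cos\omega\tau\,d\nu,\qquad S(\omega)=\int\sin\omega\tau\,d\nu.
\]
For $\omega>0$, the number $i\omega$ is a root if and only if $c(\omega)=0$ and
$S(\omega)/\omega=1/\eta$. Hence the first roots to reach the imaginary axis are
$\pm i\omega_0$, where $\omega_0$ maximises $S(\omega)/\omega$ over the positive
zeros of $c$.

Let $\theta=\omega_0\tau$, and let $\E$ denote the average over $\theta$. Define
\begin{equation}\label{eq:moments}
\begin{gathered}
s=\E\sin\theta,\qquad D=\E[\theta\sin\theta],\\
\alpha=\frac{\E\sin2\theta}{2s},\qquad g=-\frac{\E\cos2\theta}{2s},\qquad
\beta=\frac{\E[\sin\theta-\theta\cos\theta]}{D}.
\end{gathered}
\end{equation}
We call $\nu$ \emph{regular} if the maximiser $\omega_0$ exists and is unique,
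and $s,D>0$. The equilibrium is then locally asymptotically stable for
$\kappa<\kappa_c$, where $\kappa_c$ corresponds to $\eta=\omega_0/s$. At
$\kappa_c$ we have
\begin{equation}\label{eq:cross}
\Delta'(i\omega_0)=\frac Ds(\beta+i),\qquad
\kappa_c\frac{d\lambda}{d\kappa}=\frac{i\omega_0}{\Delta'(i\omega_0)}
=\frac{\omega_0s\,(1+i\beta)}{D(1+\beta^2)}.
\end{equation}
So $\pm i\omega_0$ are simple roots that cross to the right, and all other roots
lie in the open left half-plane.

\subsection{Balanced laws}
Call a law $\Pi$ of $\theta$, with compact support in $(0,3\pi/2)$,
\emph{balanced} if $\E\cos\theta=0$. For $\theta_1<\pi/2<\theta_2$ there is
exactly one balanced law on $\{\theta_1,\theta_2\}$. We call it a \emph{pair}.
Under a pair, $\E f$ is a positive multiple, independent of $f$, of
\begin{equation}\label{eq:pairmean}
f(\theta_1)\sec\theta_1-f(\theta_2)\sec\theta_2.
\end{equation}
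In particular $\E\cos^2\theta=-\cos\theta_1\cos\theta_2$ and, with
$t_i=\tan\theta_i$,
\begin{equation}\label{eq:pair}
\alpha=\frac{\sin\theta_1-\sin\theta_2}{t_1-t_2},\quad
g=\frac{\cos2\theta_2\sec\theta_2-\cos2\theta_1\sec\theta_1}{2(t_1-t_2)},\quad
\beta=\frac{t_1-t_2+\theta_2-\theta_1}{\theta_1t_1-\theta_2t_2}.
\end{equation}
Every balanced law is a mixture of $\delta_{\pi/2}$ and of pairs taken from its
support. Indeed, if $\Pi\ne\delta_{\pi/2}$, then
\begin{equation}\label{eq:mix}
\Pi=\Pi(\{\tfrac\pi2\})\,\delta_{\pi/2}+\frac1{\E(\cos\theta)_+}
\iint_{\theta_1<\pi/2<\theta_2}
\big(|\cos\theta_2|\,\delta_{\theta_1}+\cos\theta_1\,\delta_{\theta_2}\big)
\,d\Pi(\theta_1)\,d\Pi(\theta_2).
\end{equation}
The following bounds are proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
Every balanced law of spread at most $2.55$ satisfies
\[
s\ge\tfrac23,\qquad D>0,\qquad g\ge0,\qquad \alpha\le0.35,\qquad 0<\beta<1.4.
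\]
Moreover, there is $\varepsilon>0$ such that every balanced law of spread at most
$2.5+\varepsilon$ has $\alpha\le1/3$ and $\beta<4/3$.
\end{lemma}

\subsection{The critical frequency}
\begin{proposition}\label{prop:reg}
In each of the following cases, $\nu$ is regular and $\omega_0$ is the first
positive zero of $c$.
\begin{enumerate}
\item[(a)] The spread is at most $2.55$. Then $\omega_0$ is the only zero of $c$
in $(0,\pi/(2\tau_{\min})]$, and the law of $\theta$ is balanced.
\item[(b)] $\nu$ is symmetric. Then $\omega_0=\pi/(2\overline T)$.
\item[(c)] $\nu=p\delta_{\tau_1}+(1-p)\delta_{\tau_2}$, with $\tau_1<\tau_2$ and
$0<p\le1/2$. Then the law of $\theta$ is a pair with $\theta_1+\theta_2\le\pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $c(0)=1$ and $c(\pi/(2\tau_{\min}))\le0$. At any zero
$\omega\le\pi/(2\tau_{\min})$ the law of $\omega\tau$ is balanced, so
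$\omega c'(\omega)=-D<0$ by Lemma~\ref{lem:est}. Hence there is exactly one such
zero $\omega_0$. Since $\omega_0\tau_{\max}\le1.275\pi$ and $s\ge2/3$,
\[
S(\omega_0)/\omega_0>0.522\,\tau_{\max}/\pi.
\]
For $\pi/(2\tau_{\min})<\omega<3\pi/(2\tau_{\max})$ we have $c(\omega)<0$. If
$3\pi/2\le\omega\tau_{\max}\le2\pi$, then every $\omega\tau$ lies in
$[7\pi/12,2\pi]$, where $\sin x\le\frac79(1-\cos x)$. A zero of $c$ in this range
therefore has $S\le7/9$ and $S/\omega<0.519\,\tau_{\max}/\pi$. For larger
$\omega$ we have $S/\omega\le0.5\,\tau_{\max}/\pi$.

(b) Put $\omega_0=\pi/(2\overline T)$ and $\phi=\omega_0\tau-\pi/2$. The variable
$\phi$ is symmetric about $0$, and $|\phi|<\pi/2$. Since
$c-iS=e^{-i\omega\overline T}\,\E\cos(\omega\phi/\omega_0)$, a zero of $c$ with
$S\ne0$ has the form $n\omega_0$ with $n$ odd. For odd $n\ge3$ we have
$|\cos n\phi|<n\cos\phi$, so $\omega_0$ is the only maximiser. Also
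$s=\E\cos\phi>0$ and $D=\pi s/2$.

(c) The function $c$ decreases on $(0,\pi/\tau_2]$, and
$c(\pi/(\tau_1+\tau_2))\le0$. So its first zero gives a pair with
$\theta_1+\theta_2\le\pi$, and $s,D>0$ there. At any zero, with $x=\omega\tau_1$,
\[
\frac{S(\omega)}x\le p\,\frac{|\sin x|}x+
\Big(\frac{1-2p}{x^2}+p^2\,\frac{\sin^2x}{x^2}\Big)^{1/2}.
\]
Equality holds at $x=\theta_1$. As $\theta_1<\pi/2$, the right side is strictly
smaller for all $x>\theta_1$.
\end{proof}

\section{Local Hopf Bifurcation Analysis}\label{sec:hopf}
For regular $\nu$, periodic solutions $u\approx2\re(ze^{i\omega_0t})$ branch off
at $\kappa/\kappa_c=1+\mu_2|z|^2+o(|z|^2)$. If $\mu_2>0$, the bifurcation is
super-critical and these cycles are asymptotically orbitally stable. If
$\mu_2<0$, it is sub-critical and they are unstable. Throughout, ``the
bifurcation'' means this first one. Appendix~\ref{app:nf} derives the following
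expression from the standard normal form formula.

\begin{proposition}\label{prop:mu}
Let $\nu$ be regular and $0\le\rho<1$. Put $h=\xi s$ and $Z=1-\alpha+ig$, and
define real $U,V$ by $U+iV=(1+i\beta)/Z$. Then
\begin{equation}\label{eq:mu}
\mu_2=1-\frac U2+\Big(2s-2\beta+\frac32V\Big)h+\big(3(1-\rho)-2U\big)h^2.
\end{equation}
In particular, without queue feedback $\mu_2=L/(2|Z|^2)$, where
\begin{equation}\label{eq:L}
L=(1-\alpha)(1-2\alpha)+2g^2-\beta g.
\end{equation}
\end{proposition}

For one delay, \eqref{eq:mu} vanishes at $\rho\approx0.6621$, as found
in~\cite{arv}. For equal weights, $\tau_2=2\tau_1$ and $\rho=0$, it gives
$0.428$. This agrees with the value $0.5175$ in~\cite{rp}, once that value is
divided by the critical gain $1.2092$.

\subsection{Without queue feedback}
Let $L(\theta_1,\theta_2)$ be the elementary function obtained by
inserting~\eqref{eq:pair} in~\eqref{eq:L}. Define
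\begin{equation}\label{eq:Lambda}
\Lambda_*=\inf\big\{\theta_2/\theta_1:\
\theta_1<\pi/2<\theta_2\le2.55\,\theta_1,\ \ L(\theta_1,\theta_2)<0\big\}.
\end{equation}

\begin{theorem}\label{th:sharp}
We have $2.5<\Lambda_*<2.55$. For a single link without queue feedback:
\begin{enumerate}
\item[(i)] the bifurcation is super-critical for every $\nu$ of spread less than
$\Lambda_*$;
\item[(ii)] for every $\Lambda>\Lambda_*$, there is a finite set of flows with two
round-trip times, of spread less than $\Lambda$, for which it is sub-critical.
\end{enumerate}
\end{theorem}

The proof uses the functions
\[
F_\alpha(x)=\alpha\tan x-\sin x,\qquad H_\beta(x)=(\beta x-1)\tan x+x.
\]
For $\alpha>0$, $F_\alpha$ increases on $(\pi/2,3\pi/2)$. For $\beta\ge1$ and
$x>0$,
\begin{equation}\label{eq:Hinc}
\cos^2x\;H_\beta'(x)=\beta(x+\sin x\cos x)-\sin^2x>0,
\end{equation}
because $x+\sin x\cos x$ exceeds $\sin x$ on $(0,\pi/2]$ and is increasing.

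\begin{proof}
\emph{Step 1: the bounds on $\Lambda_*$, and (ii).} Put $\zeta=4g-\beta$. Then
\begin{equation}\label{eq:square}
8L=8(1-\alpha)(1-2\alpha)+\zeta^2-\beta^2.
\end{equation}
This is positive if $\alpha\le1/3$ and $0<\beta<4/3$. So Lemma~\ref{lem:est}
gives $\Lambda_*>2.5$. For $\theta_1=2\pi/5$ and $\theta_2=2.55\,\theta_1$,
formula~\eqref{eq:pair} gives, to five decimals,
\[
\alpha=0.33629,\qquad g=0.26933,\qquad \beta=1.35370.
\]
Hence $L<-0.002$ there, and $\Lambda_*<2.55$ by continuity.

Given $\Lambda>\Lambda_*$, choose a pair with $L<0$ and spread less than
$\min(\Lambda,2.55)$. Its weights are strictly monotone in $\theta_1$, so a small
change of $\theta_1$ makes them rational. Take flows in these proportions with
round-trip times $\theta_1$ and $\theta_2$. Then $\omega_0=1$ by
Proposition~\ref{prop:reg}(a), and (ii) follows.

\emph{Step 2: an extremal law.} Suppose that (i) fails. Then some balanced law
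$\Pi_0$ of spread less than $\Lambda_*$ has $L\le0$. Since
$L(\delta_{\pi/2})=3/2-1/\pi>0$, its support meets both sides of $\pi/2$. Choose
an interval $I=[x_1,x_2]$ that contains this support in its interior and has
$x_2/x_1<\Lambda_*$. The balanced laws on $I$ form a weakly compact convex set.
On this set $s,D>0$, so $L$ is continuous. Let $\Pi$ be any minimiser of $L$. From
now on the quantities~\eqref{eq:moments} refer to $\Pi$.

We have $L\le0$, $\alpha\le0.35$ and $0<\beta<1.4$. Thus
$8(1-\alpha)(1-2\alpha)\ge1.56$ and $\beta^2<1.96$, and~\eqref{eq:square} gives
\begin{equation}\label{eq:box}
0.31<\alpha\le0.35,\qquad 1.24<\beta<1.4,\qquad |\zeta|<0.633,\qquad 0.15<g<0.51.
\end{equation}
Since $\alpha>0.3$, \eqref{eq:pairmean} and~\eqref{eq:mix} give a pair in $I$
with $F_{0.3}(\theta_1)<F_{0.3}(\theta_2)$. The minimum of $F_{0.3}$ on
$(0,\pi/2)$ is $-(1-0.3^{2/3})^{3/2}>-0.411$, whereas $F_{0.3}(2.81)<-0.42$. Hence
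$x_2>2.81$. Since $x_2<2.55\,x_1$ and $x_1<\pi/2$, it follows that
$I\subset[1.1,\,1.275\pi]$.

\emph{Step 3: the first variation.} Let $\Pi'$ be balanced on $I$. The derivative
of $L((1-t)\Pi+t\Pi')$ at $t=0$ is $s^{-1}\int f\,d\Pi'$, where
\[
f(x)=(4\alpha-3)(\cos x-\alpha)\sin x+\zeta\big(\tfrac12-\cos^2x-g\sin x\big)
-\frac{gs}D\big(\sin x-x\cos x-\beta x\sin x\big).
\]
By minimality $\int f\,d\Pi'\ge0$, and by~\eqref{eq:moments} $\int f\,d\Pi=0$.
Put $J=f/\cos$. Then
\begin{equation}\label{eq:Jprime}
\cos^2x\;J'(x)=(3-4\alpha)(\alpha-\cos^3x)
+\zeta\big((\tfrac12+\cos^2x)\sin x-g\big)+\frac{gs}D\cos^2x\;H_\beta'(x).
\end{equation}
We claim that the right side is positive on $I$. Its last term is positive
by~\eqref{eq:Hinc}. For the other two we use~\eqref{eq:box} and
$|(\frac12+\cos^2x)\sin x|\le1/\sqrt2<0.71$.
\begin{itemize}
\item On $[1.1,\pi]$ we have $\cos^3x<0.098$ and $\sin x\ge0$. The first term
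exceeds $(3-4\alpha)(\alpha-0.098)>0.37$. The second has modulus less than
$0.633\cdot0.56<0.36$.
\item On $[\pi,1.275\pi]$ we have $\cos^3x<-0.27$. The first term exceeds
$1.6\cdot0.58>0.92$. The second has modulus less than $0.633\cdot1.22<0.78$.
\end{itemize}
So $J$ is strictly increasing on $[x_1,\pi/2)$ and on $(\pi/2,x_2]$. The left side
of~\eqref{eq:Jprime} equals $f'\cos x+f\sin x$, so we also get $f(\pi/2)>0$.

\emph{Step 4: the minimiser has two atoms.} Taking $\Pi'$ to be the pair
$(x_1,x_2)$ gives $J(x_1)\ge J(x_2)$. By Step~3, every other pair in $I$ has
$J(\theta_1)>J(\theta_2)$. Thus $f$ has positive mean under every other pair, and
under $\delta_{\pi/2}$. Since $\int f\,d\Pi=0$, \eqref{eq:mix} forces $\Pi$ to be
the pair $(x_1,x_2)$. In particular $\Pi_0$ is not a minimiser, so
$L(x_1,x_2)<L(\Pi_0)\le0$. As $x_2/x_1<\Lambda_*$, this
contradicts~\eqref{eq:Lambda}.
\end{proof}

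At larger spreads, the type depends on how the flows are distributed.

\begin{theorem}\label{th:wide}
Consider a single link without queue feedback.
\begin{enumerate}
\item[(i)] If $\nu$ is symmetric, the bifurcation is super-critical.
\item[(ii)] If there are two round-trip times, and at least half of the flows have
the longer one, it is super-critical.
\item[(iii)] Let $n\ge7$ and $n\equiv3\pmod4$. If $n+1$ flows have round-trip time
$\tau$ and one flow has round-trip time $n\tau$, it is sub-critical.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $\theta=\pi/2+\phi$, and put
\[
w=\E\cos2\phi,\qquad q=\E\cos^2\phi=\frac{1+w}2,\qquad
k=\frac2\pi\,\E[\cos\phi+\phi\sin\phi].
\]
By symmetry,
\begin{equation}\label{eq:sym}
\alpha=0,\qquad g=\frac w{2s},\qquad \beta=\frac ks.
\end{equation}
As a function of $\sin^2\phi$, the quantity $\frac2\pi(\cos\phi+\phi\sin\phi)$ has
the increasing derivative $\phi/(\pi\sin\phi)$. So it is convex, and rises from
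$2/\pi$ to $1$. Comparing it with its chord, and using $\cos\phi\ge\cos^2\phi$, we
get
\begin{equation}\label{eq:symbounds}
s\ge q>0,\qquad 2/\pi\le k\le1-0.36\,q.
\end{equation}
Now $L=1+w(w-k)/(2s^2)$. If $w\le0$, then $L\ge1$. If $w>0$, then $s>1/2$ and
$L\ge1-k^2/(8s^2)>0$.

(ii) By Proposition~\ref{prop:reg}(c), we have $\sin\theta_2\ge\sin\theta_1$,
$|\cos\theta_2|\le\cos\theta_1$ and $t_2\le-t_1$. So $\alpha\le0$, $\beta>0$ and
$L\ge1+2g^2-\beta g$. This is positive if $g\le0$. If $g>0$, then
$\cos^2\theta_2\le\E\cos^2\theta<1/2$, so $|t_2|>1$. By~\eqref{eq:pair},
\[
\beta<\frac{2|t_2|+\theta_2}{\theta_2|t_2|}<\frac4\pi+1<2\sqrt2,
\]
and again $L>0$.

(iii) With $x=\omega\tau$ we have $(n+2)c=(n+1)\cos x+\cos nx$. Since
$|\cos nx|\le n|\cos x|$, the zeros are at the odd multiples of $\pi/2$. At all of
them $|S|=n/(n+2)$. Hence $\nu$ is regular, with $\omega_0\tau=\pi/2$ and
\[
s=\frac n{n+2},\qquad D=\frac\pi{2(n+2)},\qquad \alpha=0,\qquad
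g=\frac1{2s},\qquad \beta=\frac sD.
\]
Therefore $L=1+\frac12(1+2/n)^2-(n+2)/\pi$, which is negative for $n\ge7$.
\end{proof}

In the sub-critical cases, a periodic solution coexists with the locally stable
equilibrium for $\kappa$ just below $\kappa_c$. With one delay this is impossible,
by the proof of Wright's conjecture~\cite{vdbj}. Theorem~\ref{th:sharp} shows that
the logistic equation with two positively weighted delays can be locally but not
globally stable at a delay ratio below $2.55$.

\subsection{With queue feedback}
\begin{theorem}\label{th:high}
For a single link with queue feedback, the bifurcation is sub-critical whenever
the spread is at most $2.55$ and $0.9\le\rho<1$.
\end{theorem}

\begin{proof}
We use Proposition~\ref{prop:reg}(a) and Lemma~\ref{lem:est}. Since
$|Z-1|=|\E e^{-2i\theta}|/(2s)\le3/4$, we have $\re(1/Z)\ge4/7$. Hence
\[
U=\re\frac1Z+\frac{\beta g}{|Z|^2}\ge\frac47,\qquad
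V=\frac{\beta(1-\alpha)-g}{|Z|^2}\le\frac\beta{0.65}.
\]
It follows that $\frac32V-2\beta<0.44$. Also $\xi>4.73$ and $h=\xi s>3.15$.
By~\eqref{eq:mu},
\[
\frac{\mu_2}{h^2}\le\frac5{7h^2}+\frac2\xi+\frac{0.44}h+0.3-\frac87<-0.2.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:golden}
Let $\rho_*=(\sqrt5-1)/2$, and consider a single link with queue feedback.
\begin{enumerate}
\item[(i)] If $\rho\le\rho_*$, the bifurcation is super-critical for every
symmetric $\nu$.
\item[(ii)] If $\rho>\rho_*$, it is sub-critical for
$\nu=\frac12(\delta_{\tau_1}+\delta_{\tau_2})$ once $\tau_2/\tau_1$ is large
enough, depending on $\rho$.
\item[(iii)] If $\nu$ is symmetric with spread at most $3$, there is
$\rho_c(\nu)\in(\rho_*,3/4)$ such that the bifurcation is super-critical for
$\rho<\rho_c(\nu)$ and sub-critical for $\rho>\rho_c(\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The parameter $\xi$ increases with $\rho$, and equals $1$ at $\rho_*$. Let
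$P=2|Z|^2\mu_2$. By~\eqref{eq:mu} and~\eqref{eq:sym}, $P=L+P_1\xi+P_2\xi^2$, where
\[
P_1=4s^2+w^2-\frac32w-k\Big(1+\frac{w^2}{s^2}\Big),\qquad
P_2=(1-3\rho)\Big(2s^2+\frac{w^2}2\Big)+w^2-2kw.
\]
With $\chi=2\xi+(1-3\rho)\xi^2$ and $\sigma=1+2\xi w$, this rearranges to
\begin{equation}\label{eq:P}
P=2+\chi\Big(2s^2+\frac{w^2}2\Big)+\frac{w(w-k\sigma)}{2s^2}
-\sigma\Big(1-\frac{\xi w}2+k\xi\Big).
\end{equation}

\emph{The case $-1<w<0$.} Let $\rho\le\rho_*$, so that $\xi\le1$ and $\chi\ge0$.
If $\sigma\ge0$, then $w-k\sigma<0$, and the last product in~\eqref{eq:P} is at
most $2$. If $\sigma<0$, then $w-k\sigma\le w-\sigma\le-1-w<0$, and the last
product is negative. In both cases $P>0$.

\emph{The case $0\le w\le1$.} By~\eqref{eq:symbounds}, we have
$4s^2\ge(1+w)^2$, $w^2/s^2\le w$ and $k\le0.82-0.18w$. Hence
\[
P_1\ge0.18-0.14w+2w^2>0.
\]
Also $L>0$ by Theorem~\ref{th:wide}(i), and $P_2$ decreases with $\rho$. So
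$P/\xi^2$ is strictly decreasing in $\rho$.

At $\rho=\rho_*$ we have $\chi=3-3\rho_*>1.14$. Replace $\chi$ by $1.14$, then $k$
by $1-0.36q$, and then $s$ by $q$. None of these steps increases~\eqref{eq:P}. For
the last step, note that $w-k(1+2w)<0$ when $k\ge1/2$. Using $w=2q-1$ and then
$1/q\ge2.8-1.96q$, we obtain
\[
P\ge10q^2-12.2q+1.99+\frac{1.18}q\ge10q^2-14.5128q+5.294>0,
\]
since the last quadratic has negative discriminant. By monotonicity, $P>0$ for all
$\rho\le\rho_*$. This completes (i).

At $\rho=3/4$ we have $\xi=12/7$, $\chi=-12/49$ and $k\xi>1.09$. The second and
third terms of~\eqref{eq:P} are not positive. The last product is at least
$(1+24w/7)(2.09-6w/7)\ge2.09$. Hence $P<0$. A symmetric $\nu$ of spread at most
$3$ has $|\phi|\le\pi/4$, and so $w\ge0$. This proves (iii).

For (ii), fix $\rho>\rho_*$ and let $\tau_2/\tau_1\to\infty$. Then
$|\phi|\to\pi/2$, so $s\to0$, $w\to-1$ and $k\to1$. By~\eqref{eq:P},
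$2s^2P\to2(1-\xi)<0$.
\end{proof}

Formula~\eqref{eq:mu} also compares the two designs for any regular $\nu$. We have
$\mu_2=1-U/2$ at $\rho=0$, and $\mu_2/h^2\to-2U$ as $\rho\to1$. So if $\mu_2<0$
without queue feedback, then $\mu_2<0$ with queue feedback at all sufficiently
high utilisations.

\subsection{Two bottleneck links}\label{sec:links}
\begin{theorem}\label{th:links}
There is a network~\eqref{eq:net} with two links, nine flows of equal round-trip
time and no queue feedback, whose equilibrium first loses stability through a
sub-critical Hopf bifurcation.
\end{theorem}

\begin{proof}
Give the links equal capacities, and scale time so that the round-trip time is
$T=\pi/2$. Four flows of type $A$ cross both links, with forward delays
$T_{A1}=0$ and $T_{A2}=T$. Three flows of type $B$ cross them in the opposite
order, with $T_{B2}=0$ and $T_{B1}=T$. Each link also carries one flow that uses
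no other link. The equilibrium is $R_1=R_2=R^*=2\gamma C/9$. Put
$u_j=R^*/R_j-1$, $\psi(x)=x/(1+x)$, $\eta=\kappa a/T$ and
\[
v_A(t)=\tfrac12\big(u_1(t-T)+u_2(t)\big),\qquad
v_B(t)=\tfrac12\big(u_1(t)+u_2(t-T)\big).
\]
Then~\eqref{eq:net} becomes
\begin{align*}
\tfrac d{dt}\log(1+u_1)&=-\tfrac\eta9\big[4\psi(v_A(t))+3\psi(v_B(t-T))+2\psi(u_1(t-T))\big],\\
\tfrac d{dt}\log(1+u_2)&=-\tfrac\eta9\big[4\psi(v_A(t-T))+3\psi(v_B(t))+2\psi(u_2(t-T))\big].
\end{align*}
The characteristic matrix is $\Delta(\lambda)=\lambda I+\eta e^{-\lambda T}W(\lambda)$,
with
\[
W(\lambda)=\frac1{18}\begin{pmatrix}11&4e^{\lambda T}+3e^{-\lambda T}\\
4e^{-\lambda T}+3e^{\lambda T}&11\end{pmatrix}.
\]
For real $\omega$, $W(i\omega)$ is Hermitian and positive definite. So the
equilibrium is stable for small $\eta$, and an imaginary root needs
$\cos\omega T=0$. At such $\omega$ the eigenvalues of $W$ are $2/3$ and $5/9$. The
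first imaginary roots are therefore $\pm i$, at $\eta=3/2$. The null vectors are
$\mathbf q=(1,-i)^{\mathsf T}$ and $\mathbf p=\frac12(1,i)$. One checks that
$\mathbf pW'(i)\mathbf q=0$, so $\mathbf p\Delta'(i)\mathbf q=1+iT$. Thus the roots
are simple, and $\kappa_c\,d\lambda/d\kappa=i/(1+iT)$ has positive real part.

We apply~\eqref{eq:c1} of Appendix~\ref{app:nf}. If $u_1$ has period $4T=2\pi$ and
$u_2(t)=u_1(t-T)$, then the second equation is the first one shifted by $T$. The
first reads
\[
\tfrac d{dt}\log(1+u_1)=-\psi(u_1(t-T))-\tfrac12\psi(v_B(t-T)),
\]
and $v_B$ consists of the even harmonics of $u_1$. Insert the
expansion~\eqref{eq:ansatz} for $u_1$. The quadratic terms give
$0=2-\frac32m_0$ and $2i(m_2-\frac12)=\frac32m_2-1$. So $m_0=4/3$ and
$m_2=(14+2i)/25$. The coefficient of $z^2\bar ze^{it}$ in the right side minus the
left side is
\[
i(3-2m_0-2m_2)-i(1-m_0-m_2)=-iN,\qquad N=-\frac8{75}+\frac{2i}{25}.
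\]
Multiplying the equations by $1+u_j$ does not change this coefficient, because the
terms of lower order vanish. Hence $\mathcal R=-iN\mathbf q$ and
$c_1=-iN/(1+iT)$, and
\[
\mu_2=\re\Big[\Big(1+\frac iT\Big)N\Big]=-\frac8{75}-\frac4{25\pi}<0.\qedhere
\]
\end{proof}

The roots and $\mu_2$ depend continuously on the delays. So the conclusion persists
when the forward delays $0$ and $T$ are moved slightly into $(0,T)$.

\section{Contributions}\label{sec:end}
Suppose that a single link runs at $90\%$ utilisation or more, and that its
round-trip times differ by a factor of at most $2.5$. By
Theorems~\ref{th:sharp} and~\ref{th:high}, the bifurcation is then always
sub-critical with queue feedback and always super-critical without it. In this
range the recommendation of~\cite{ar} to drop the queue term holds for any number
of classes, in any proportions.

Dropping the queue term does not guarantee super-criticality in general. The
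guarantee ends at spread $\Lambda_*$, although it extends to all spreads for
symmetric distributions. It can be lost through one long-delay flow, or through a
second link.

These results concern the fluid model near its first bifurcation. They do not
describe solutions of large amplitude in the sub-critical cases. It also remains
open whether, without queue feedback, local stability implies global stability for
all spreads below $\Lambda_*$.

\appendix
\section{Hopf Bifurcation Analysis}\label{app:nf}
We use the Hopf theorem in the following form; see~\cite{hkw}
and~\cite[Chapter~X]{dgvw}. Let $\dot u=G(u_t,\kappa)$ be a smooth retarded
equation with equilibrium $0$ and characteristic matrix $\Delta$. Suppose that at
$\kappa_c>0$ the roots $\pm i$ are simple, that all other roots have negative real
part, and that $\re(d\lambda/d\kappa)>0$. Let $\mathbf p$ and $\mathbf q$ be left
and right null vectors of $\Delta(i)$. Insert
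\begin{equation}\label{eq:ansatz}
u=2\re\big(z\mathbf qe^{it}+m_2z^2e^{2it}\big)+m_0|z|^2
\end{equation}
in $G(u_t,\kappa_c)-\dot u$. There is a unique choice of $m_0,m_2$ that cancels the
terms quadratic in $z,\bar z$. Let $\mathcal R$ be the resulting coefficient of
$z^2\bar ze^{it}$, and put
\begin{equation}\label{eq:c1}
c_1=\frac{\mathbf p\mathcal R}{\mathbf p\Delta'(i)\mathbf q},\qquad
\mu_2=-\frac{\re c_1}{\kappa_c\re(d\lambda/d\kappa)}.
\end{equation}
Then periodic solutions branch off at $\kappa/\kappa_c=1+\mu_2|z|^2+o(|z|^2)$. They
are asymptotically orbitally stable if $\mu_2>0$, and unstable if $\mu_2<0$.

\begin{proof}[Proof of Proposition~\ref{prop:mu}]
Scale time so that $\omega_0=1$, and take $\mathbf p=\mathbf q=1$. Then
\[
\eta=1/s,\qquad \E e^{-i\theta}=-is,\qquad \E e^{-2i\theta}=2is(Z-1).
\]
So $\Delta(0)=1/s$ and $\Delta(2i)=2iZ$, and $Z\ne0$ by regularity. Up to third
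order, the nonlinear part of~\eqref{eq:model} is
\[
-s^{-1}\big[uv+\xi v^2+\xi uv^2+(1+\rho)\xi^2v^3\big].
\]
The quadratic terms give $m_0/s=-2h$ and $2iZm_2=i+h$. Hence
\[
m_0=-2hs,\qquad m_2=\frac{1-ih}{2Z}.
\]
The four terms in the bracket contribute to $-\mathcal R$, in order,
\[
\frac{1-is}s\,m_0+i(2Z-1)m_2,\qquad -2i\xi m_0-4h(Z-1)m_2,\qquad h,\qquad
-3i(1+\rho)h^2.
\]
Their sum is $iN$, where
\[
N=1+2hs+2ih+3(1-\rho)h^2-\frac{1+3ih+4h^2}{2Z}.
\]
By~\eqref{eq:cross}, $c_1=-N\kappa_c\,d\lambda/d\kappa$, and so
$\mu_2=\re[(1+i\beta)N]$. This is~\eqref{eq:mu}. Formula~\eqref{eq:L} follows from
$U=(1-\alpha+\beta g)/|Z|^2$.
\end{proof}

\section{Estimates for Balanced Laws}\label{app:est}
We prove Lemma~\ref{lem:est}. Once the denominators $s$ and $D$ are cleared, each
assertion is a linear inequality in the law. All of them hold for
$\delta_{\pi/2}$. By~\eqref{eq:mix}, it is enough to consider a pair with
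$\theta_2\le2.55\,\theta_1$.

\subsection{The bounds on $s$ and $g$}
Put $m=(\theta_1+\theta_2)/2$ and $\delta=(\theta_2-\theta_1)/2$. Then $m<\pi$,
$\delta\le7m/16$, $\delta<70^\circ$, and
\[
s=\frac{\cos\delta}{\sin m},\qquad \E\cos^2\theta=\sin^2m-\cos^2\delta.
\]
If $m\le\pi/2$, then $s\ge\cos(7\pi/32)>2/3$. If $m\ge5\pi/6$, then
$s\ge2\cos70^\circ>2/3$. For $\pi/2\le m\le5\pi/6$,
\[
\frac23\sin m\le\frac1{\sqrt3}-\frac13\Big(m-\frac{2\pi}3\Big)
\le\cos\frac{7m}{16}\le\cos\delta.
\]
The first inequality is a tangent line bound. By concavity, the second needs
checking only at the two ends, where it reads $0.752<0.773$ and $0.403<0.413$. So
$s\ge2/3$.

The bound $g\ge0$ says that $\E\cos^2\theta=-\cos\theta_1\cos\theta_2\le1/2$. This
is clear if $\theta_1\ge\pi/3$ or $\delta\le\pi/4$. Otherwise
$45^\circ<\delta<46.5^\circ$ and $m>102.8^\circ$. Then
$\E\cos^2\theta<0.951-0.473<1/2$.

\subsection{The bounds on $\alpha$ and $\beta$}
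Let $(\Lambda,\alpha_0,\beta_0)$ be $(2.5,\frac13,\frac43)$ or $(2.55,0.35,1.4)$.
Suppose that $\theta_2\le\Lambda\theta_1$, so that
$\theta_2<x_*:=\Lambda\pi/2$. Write $F=F_{\alpha_0}$ and $H=H_{\beta_0}$. We show
that
\begin{equation}\label{eq:FH}
F(\theta_1)>F(\theta_2),\qquad H(\theta_1)>H(\theta_2).
\end{equation}
By~\eqref{eq:pairmean}, the first inequality gives $\alpha<\alpha_0$. The second
gives
\[
\beta_0D>\E[\sin\theta-\theta\cos\theta]
=s+\E[(\tfrac\pi2-\theta)\cos\theta]>0.
\]
Hence $D>0$ and $0<\beta<\beta_0$.

The function $F$ is convex on $(0,\pi/2)$. Since
$H''(x)=2\sec^2x\,(\beta_0+(\beta_0x-1)\tan x)$, $H$ is convex on $(0,\pi/2)$ and
on $[\pi,3\pi/2)$. Let $\ell_0(x)$ be the value at $x/\Lambda$ of the tangent to
$F$ at $2\pi/5$. Define $\ell_1,\ell_2,\ell_3$ in the same way from the tangents to
$H$ at $3\pi/8$, $2\pi/5$ and $4\pi/9$. These four lines are increasing, and
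$\theta_1\ge\theta_2/\Lambda$. Hence
\[
F(\theta_1)\ge\ell_0(\theta_2),\qquad H(\theta_1)\ge\ell_j(\theta_2)\quad(j=1,2,3).
\]
Table~\ref{tab} lists the values that we need.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{clcc}
\hline
Row & Inequality & $\Lambda=2.5$ & $\Lambda=2.55$\\
\hline
1 & $\ell_0'<3(\alpha_0/4)^{1/3}$ & $1.273<1.310$ & $1.316<1.332$\\
2 & $\ell_0(x_*)>F(x_*)$ & $1.074>1.040$ & $1.181>1.170$\\
3 & $\ell_1'<\beta_0\pi-\beta_0^2/(3\pi\beta_0/4-1)$ & $3.25<3.36$ & $3.46<3.55$\\
4 & $\ell_1(\pi)>H(\pi)$ & $3.19>3.14$ & $3.22>3.14$\\
5 & $\ell_2(\pi)>H(\pi)$ & $3.34>3.14$ & $3.27>3.14$\\
6 & $\ell_2(9\pi/8)>H(9\pi/8)$ & $5.25>5.07$ & $5.31>5.17$\\
7 & $\ell_3(9\pi/8)>H(9\pi/8)$ & $6.93>5.07$ & $6.39>5.17$\\
8 & $\ell_3(x_*)>H(x_*)$ & $12.8>8.2$ & $13.9>9.4$\\
\hline
\end{tabular}
\caption{Values used in the proof of~\eqref{eq:FH}, rounded to the digits shown.}
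\label{tab}
\end{table}

On $(\pi/2,x_*]$ we have
$F'(x)=\alpha_0\sec^2x+|\cos x|\ge3(\alpha_0/4)^{1/3}$, by the inequality of
arithmetic and geometric means. Rows 1 and 2 give $\ell_0>F$ on this interval.
This proves the first half of~\eqref{eq:FH}.

For the second half there are three ranges.
\begin{itemize}
\item Let $\theta_2\le3\pi/4$. Since $\theta_1>\pi/6$, \eqref{eq:Hinc} gives
$H(\theta_2)\le H(3\pi/4)<0.22<H(\pi/6)<H(\theta_1)$.
\item On $[3\pi/4,\pi]$, put $t=\tan x$. Then $x\ge\pi+t$, so
\[
H'(x)=\beta_0(t+x)+(\beta_0x-1)t^2
\ge\beta_0\pi+2\beta_0t+\Big(\frac{3\pi\beta_0}4-1\Big)t^2
\ge\beta_0\pi-\frac{\beta_0^2}{3\pi\beta_0/4-1}.
\]
Rows 3 and 4 give $\ell_1>H$ on this interval.
\item On $[\pi,x_*]$ the function $H$ is convex. Rows 5 and 6 give $\ell_2>H$ on
$[\pi,9\pi/8]$. Rows 7 and 8 give $\ell_3>H$ on $[9\pi/8,x_*]$.
\end{itemize}
This proves~\eqref{eq:FH}. The eight inequalities are strict, and their two sides
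are continuous in $\Lambda$. So they still hold for
$(2.5+\varepsilon,\frac13,\frac43)$ when $\varepsilon>0$ is small. \qed

\end{document}
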